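\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\title{On Sampling, Anonymization, and Composition:\\ Or, $k$-Anonymization Can Share Its Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two questions about publishing a $k$-anonymized random sample. Can the same sample also be used to answer differentially private queries? Can those answers be used to decide how the sample is generalized? The main theorem of Li, Qardaji and Su gives $(\eps,\delta)$-differential privacy when the generalization is fixed in advance and the sample is used for nothing else. We remove both restrictions and determine the cost. Suppose that tuples are sampled with probability $\beta$, that a budget $\eps_1$ is spent on the sample while the groups are chosen, and that a budget $\eps_2$ is spent afterwards. Then the worst-case $\delta$ of the whole release tends to zero with $k$ if and only if
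\[
\eps\ \ge\ \ln\bigl(1+\beta(e^{3\eps_1+2\eps_2}-1)\bigr).
\]
We give a bound on $\delta$ for every $k\ge 2$, and show that above this threshold the best possible $\delta$ is $\Theta(k^{-3/2}e^{-kI})$ for an explicit $I>0$. The coefficient $3$ implies that the guarantee previously stated for ``$\eps$-safe'' $k$-anonymization fails when the generalization is chosen from the sample. We also show that this choice needs pure differential privacy: Gaussian noise of any variance is not enough.
\end{abstract}

\section{Introduction}

Consider a curator who holds a random sample of a population, such as the responses to a survey. The curator would like to explore the sample, choose a way to generalize its tuples, publish a $k$-anonymous table~\cite{Swe02} with exact counts, and later answer further queries. Drawing a new sample for each task is often impossible. We ask what differential privacy~\cite{DMNS06} guarantee the members of the population have when a single sample serves all of these purposes.

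Li, Qardaji and Su~\cite{LQS} proved that sampling followed by $k$-anonymization is $(\eps,\delta)$-differentially private. Their main theorem has two restrictions. The first is that the table is the only thing computed from the sample. They show by example that a mechanism whose privacy comes from sampling can be broken by one differentially private query on the same sample, and they conclude that the sample should not be used again. Their closing question asks for a source of uncertainty, other than sampling, that survives such queries.

The second restriction is that the generalization does not depend on the data. They also state an extension in which it is chosen by an $\eps_1$-differentially private algorithm, but the proof treats that choice as independent of the sample.

Crowd-blending privacy~\cite{GHLP} relaxes the first restriction for a fixed generalization, with parameters that are not optimal. It does not cover groups that are chosen after looking at the sample. The difficulty is that the number of sampled tuples in such a group is no longer binomial, while the existing proofs rest on binomial tail bounds.

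We make three contributions.

\begin{itemize}
\item We extend the main theorem of~\cite{LQS} to interactive \emph{safe sessions}. In these, private queries of total cost $\eps_1$ are interleaved with exact counts of adaptively chosen disjoint groups, and are followed by any $(\eps_2,\delta_2)$-private analysis. Everything runs on one sample (Theorem~\ref{thm:main}). So for $k$-anonymization, the uncertainty created by sampling itself survives private queries.

\item We prove that the result is optimal (Theorem~\ref{thm:opt}). The threshold on $\eps$, with its coefficients $3$ and $2$, is exact. Above the threshold our $\delta$ is the best possible up to a factor independent of $k$.

\item We identify what cannot be allowed. The extension stated in~\cite{LQS} is false for a generalization chosen from the sample. In a setting where it promises $\delta=4.07\times10^{-14}$, the worst case exceeds $0.002$ (Corollary~\ref{cor:false}). If the groups may overlap, or may be chosen using Gaussian noise, then no guarantee holds beyond that of sampling alone (Proposition~\ref{prop:limits}).
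\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:result} presents the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\section{Differential Privacy on a Shared Sample}\label{sec:model}

\subsection{Differential Privacy under Sampling}

A dataset is a finite multiset of tuples. Two datasets are neighbors if one is obtained from the other by adding a tuple. We take the range of every algorithm to be countable.

\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
An algorithm $\A$ is $(\eps,\delta)$-DP if $\Pr[\A(D)\in O]\le e^\eps\Pr[\A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$. We write $\eps$-DP when $\delta=0$.
\end{definition}

\begin{definition}[Differential privacy under sampling~\cite{LQS}]
Let $\A^\beta$ keep each input tuple independently with probability $\beta$ and run $\A$ on the result. Then $\A$ is $(\beta,\eps,\delta)$-DPS if $\A^\beta$ is $(\eps,\delta)$-DP.
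\end{definition}

Every algorithm meets this condition with $\delta=\beta$, so only $\delta<\beta$ is of interest. Throughout, $0<\beta<1$ and $k\ge2$. We write $f(j;n,b)$ and $F(j;n,b)$ for the mass function and distribution function of $\mathrm{Bin}(n,b)$, and $(z)_+=\max(z,0)$.

\subsection{Safe $k$-Anonymization}

In~\cite{LQS}, a $k$-anonymization algorithm first runs a subroutine $\A_m$ on its input to obtain a mapping $g$ on tuples. It then applies $g$ to every tuple and deletes the values that occur fewer than $k$ times. The algorithm is \emph{strongly safe} if $g$ is fixed, and \emph{$\eps_1$-safe} if $\A_m$ is $\eps_1$-DP.

The main theorem of that paper~\cite[Theorem 5]{LQS} says that a strongly safe algorithm is $(\beta,\eps,d(k,\beta,\eps))$-DPS whenever $\eps\ge-\ln(1-\beta)$, where
\[
d(k,\beta,\eps)=\max_{n\ge\lceil k/\gamma-1\rceil}\ \sum_{j>\gamma n}f(j;n,\beta),
\qquad \gamma=1-(1-\beta)e^{-\eps}.
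\]

\subsection{Safe Sessions}

We consider a much larger class of algorithms.

\begin{definition}[Safe session]\label{def:session}
An $(\eps_1,\eps_2,\delta_2)$-safe session with parameter $k$ runs on an input $T$ in two phases and outputs everything that it publishes.

The first phase has a bounded number of steps. Each step is determined by the earlier answers and is of one of two kinds.
\begin{itemize}
\item A \emph{query step} of cost $c\ge 0$ runs a $c$-DP algorithm on $T$ and publishes the answer.
\item A \emph{table step} names a family of sets of possible tuples, called \emph{cells}, which are disjoint from each other and from all earlier cells. For each cell it publishes the exact number of tuples of $T$ in that cell if this number is at least $k$. Otherwise the cell is suppressed.
\end{itemize}
In every run, the costs add up to at most $\eps_1$.

The second phase runs an $(\eps_2,\delta_2)$-DP algorithm on $T$ and publishes the answer. This algorithm may be selected according to all answers of the first phase.
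\end{definition}

A strongly safe algorithm is a $(0,0,0)$-safe session with one table step, whose cells are the preimages under $g$. An $\eps_1$-safe algorithm is a post-processing of an $(\eps_1,0,0)$-safe session. A general session can do more, such as publishing the table one region at a time and using the exact counts seen so far to plan the next region.

\section{Safe Sessions Meet Differential Privacy}\label{sec:result}

\subsection{Privacy of Safe Sessions}

Our bound is expressed through two functions of the binomial distribution. For $X\sim\mathrm{Bin}(m,b)$ and $j\ge k-1$, let
\[
u_j=\Pr[\max(X+1,k-1)=j],\qquad v_j=\Pr[\max(X,k-1)=j].
\]
These describe the published count of a fixed cell that contains a target tuple and $m$ others, when the target is and is not sampled. The value $k-1$ stands for suppression. Put
\[
h_+(b,a)=\sup_{m\ge0}\sum_j(u_j-av_j)_+,\qquad
h_-(b,a)=\sup_{m\ge0}\sum_j(v_j-au_j)_+ .
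\]
We also use the following notation:
\begin{gather*}
\kappa=3\eps_1+2\eps_2,\qquad
\theta=\frac{\beta}{1-\beta},\qquad
\theta_\pm=e^{\pm\eps_1}\theta,\qquad
\beta_\pm=\frac{\theta_\pm}{1+\theta_\pm},\\
\alpha=1+\frac{e^\eps-1}{\beta},\qquad \rho=\alpha e^{-\kappa},\qquad
\eta=1-(1-\beta)e^\eps .
\end{gather*}
When $\eta>0$, that is, when $\eps<-\ln(1-\beta)$, we further put $\alpha'=\beta e^\eps/\eta$ and $\rho'=\alpha'e^{-\kappa}$.

\begin{theorem}\label{thm:main}
For every $\eps\ge0$, every $(\eps_1,\eps_2,\delta_2)$-safe session with parameter $k$ is $(\beta,\eps,\delta)$-DPS with
\[
\delta=\Delta+\beta(1+e^{\eps_2})\delta_2,\qquad
\Delta=\max\bigl\{\beta\,h_+(\beta_+,\rho),\ \eta\,h_-(\beta_-,\rho')\bigr\}.
\]
The second entry of the maximum is omitted when $\eta\le0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound does not depend on the size of the population, the number of cells, or the number of steps.

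Theorem~\ref{thm:main} contains the main theorem of~\cite{LQS}. Take $\eps_1=\eps_2=\delta_2=0$ and $\eps\ge-\ln(1-\beta)$. Then
\[
\Delta=\sup_{n\ge1}\sum_{j\ge k}\bigl(f(j;n,\beta)-e^\eps f(j;n-1,\beta)\bigr)_+ ,
\]
and only terms with $j>\gamma n$ are positive. Let $n_0=\lceil k/\gamma-1\rceil$. For $n\ge n_0$ the sum is therefore at most $d(k,\beta,\eps)$. For $n<n_0$ it is at most $\Pr[\mathrm{Bin}(n_0,\beta)\ge k]$, which is at most $d(k,\beta,\eps)$ because $\gamma n_0<k$.

To see how $\Delta$ behaves in general, define
\[
\eps^*=\ln\bigl(1+\beta(e^{3\eps_1+2\eps_2}-1)\bigr),\qquad
I(\mu,\nu)=\ln\frac\mu\nu-\Bigl(1+\frac1\mu\Bigr)\ln\frac{1+\mu}{1+\nu},
\]
and let $\sigma=\rho\theta_+=\alpha\theta e^{-2\eps_1-2\eps_2}$ and $I_+=I(\sigma,\theta_+)$. The conditions $\eps>\eps^*$, $\rho>1$ and $\sigma>\theta_+$ are equivalent.

\begin{cor}\label{cor:exp}
If $\eps>\eps^*$, then $I_+>0$ and $\Delta\le\max\{e^{-kI_+},\ \eta\,e^{\eps-(k-1)I_+}\}$.
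\end{cor}

The proof is in Appendix~\ref{app:est}. Table~\ref{tab} shows that moderate values of $k$ suffice.

\begin{table}[ht]
\centering
\begin{tabular}{cc||ccc}
$\eps_1$&$\eps_2$&$\eps^*$&$I_+$&sufficient $k$\\\hline
0&0&0&1.41&14\\
0&0.5&0.159&0.84&22\\
0.25&0.25&0.222&0.66&28\\
0.5&0&0.299&0.49&38\\\hline
\end{tabular}
\caption{Values of $k$ for which Corollary~\ref{cor:exp} gives $\delta\le10^{-8}$, when $\beta=0.1$, $\eps=1$ and $\delta_2=0$.}\label{tab}
\end{table}

\subsection{Optimality}

A session with no table steps would have $\eps=\ln(1+\beta(e^{\eps_1+\eps_2}-1))$, by amplification under sampling~\cite{LQS}. One might hope that a table adds almost nothing to this when $k$ is large. The next theorem shows that the coefficients $3$ and $2$ are needed however large $k$ is.

\begin{theorem}\label{thm:opt}
Fix $\beta$ and $\eps_1,\eps_2,\eps\ge0$. Let $\delta^*_k$ be the least $\delta$ such that every $(\eps_1,\eps_2,0)$-safe session with parameter $k$, on any domain of tuples, is $(\beta,\eps,\delta)$-DPS.
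\begin{enumerate}
\item If $\eps<\eps^*$, then $\inf_k\delta^*_k>0$.
\item If $\eps=\eps^*$, then $\delta^*_k=O(k^{-1/2})$.
\item If $\eps>\eps^*$, then both $\delta^*_k$ and $\Delta$ are $\Theta(k^{-3/2}e^{-kI_+})$ as $k\to\infty$.
\end{enumerate}
The implied constants depend only on $\beta,\eps_1,\eps_2,\eps$. The lower bounds hold already for sessions consisting of one query step, one table step and one further bit.
\end{theorem}

The proof is in Appendix~\ref{app:opt}. The coefficients have a simple interpretation. Each budget is paid once because a query can look at the target tuple. Each is paid a second time because, once the count of a cell is known, the absence of the target implies the presence of another tuple. The first budget is paid a third time because it can be used to find a group that is over-represented in the sample, by a factor of up to $e^{\eps_1}$ in odds, and to place the target in that group.

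\subsection{$\eps$-Safe $k$-Anonymization Revisited}

Theorem 6 of~\cite{LQS} states that every $\eps_1$-safe algorithm is $(\beta,\eps,d(k,\beta,\eps-\eps_1))$-DPS for $\eps\ge\eps_1-\ln(1-\beta)$. For $\beta=0.1$, $\eps_1=2$, $\eps=3$ and $k=20$, Table 2 of that paper evaluates this $\delta$ as $4.07\times10^{-14}$.

\begin{cor}\label{cor:false}
For every $k\ge2$ there is a $2$-safe $k$-anonymization algorithm that is not $(0.1,\,3,\,0.002)$-DPS.
\end{cor}

This is proved at the end of Appendix~\ref{app:opt}. The argument in~\cite{LQS} multiplies the probability of choosing $g$ by the probability that an independent sample yields a given table under $g$. That is appropriate if $\A_m$ reads the \emph{unsampled} dataset, and in that case the stated bound does follow from their main theorem by composition. Under the definition of DPS, however, $\A_m$ reads the sample.

Theorem~\ref{thm:main} supplies a valid guarantee for this case. For small budgets it also reaches smaller values of $\eps$ than were claimed. With $\beta=0.1$ and $\eps_1=0.5$, any $\eps\ge0.3$ gives exponentially small $\delta$, whereas the earlier statement requires $\eps>0.6$.

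\subsection{Limits of Safe Sessions}

Definition~\ref{def:session} requires disjoint cells and pure differential privacy in the first phase. Neither requirement can be dropped. The first part below is the familiar differencing attack (compare~\cite{GKS08}).

\begin{prop}\label{prop:limits}
Fix $k$, $\eps$ and $\delta<\beta$. There are algorithms of each of the following kinds that are not $(\beta,\eps,\delta)$-DPS:
\begin{enumerate}
\item the counts of two fixed overlapping cells are published, subject to suppression;
\item the count of one cell is published, subject to suppression, and the cell is chosen from a histogram of the input perturbed by Gaussian noise of any prescribed variance.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases $D$ is $D'$ plus one tuple with value $0$.

For the first, let $D'$ consist of $m$ copies of $1$, and use the cells $\{0,1\}$ and $\{1\}$. The event that both counts are published and differ is impossible under $D'$. Under $D$ its probability tends to $\beta$ as $m\to\infty$.

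For the second, let $D'=\{1,\dots,N\}$. Add independent Gaussian noise to the count of each of these values. Form a cell from $0$ and the first $k-1$ values whose noisy count exceeds a level $a$, or all such values if there are fewer. Under $D'$ this cell is always suppressed. Under $D$, as $N\to\infty$, it is published with probability tending to $\beta p_a^{k-1}$. Here $p_a$ is the probability that a value was sampled given that its noisy count exceeds $a$. The Gaussian likelihood ratio tends to infinity in the upper tail, so $p_a\to1$ as $a\to\infty$.
\end{proof}

For any $\delta_1>0$, a large enough variance makes the choice in the second part $(0,\delta_1)$-DP. Thus approximate differential privacy is acceptable after the cells are fixed, but gives no population-independent guarantee when it is used to choose them.

\subsection{Remarks on the Result}

The non-composability example of~\cite{LQS} remains valid for general DPS mechanisms. Safe $k$-anonymization escapes it because every sample that contains the target is within two changes of many samples that omit it and give the same table. A private query cannot separate samples that are this close.

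Our lower bounds concern the whole class of safe sessions. They use a specially designed choice of cells and a large population, and a particular algorithm may have a better guarantee.

\section{Related Work}\label{sec:related}

The model, the notion of safety and the theorem that we extend are due to Li, Qardaji and Su~\cite{LQS}. Bharadwaj and Cormode~\cite{BC22} study the strongly safe case under the name sample-and-threshold. For $\eps\ge-\ln(1-\beta)$, their bound is the case $\eps_1=\eps_2=0$ of Corollary~\ref{cor:exp}. Nebula~\cite{Nebula} implements that mechanism in a distributed setting. SafePub~\cite{SafePub} combines sampling and $k$-anonymization with a private search for the generalization. We do not claim an attack on any of these systems.

The closest earlier result is that of Gehrke, Hay, Lui and Pass~\cite{GHLP}. They show that a $(k,\eps_0)$-crowd-blending mechanism preceded by sampling is zero-knowledge private, and hence differentially private, with parameters
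\[
\eps=\ln\Bigl(1-\beta+\beta\,\frac{2-\beta}{1-\beta}\,e^{\eps_0}\Bigr),\qquad \delta=e^{-\Omega(k(1-\beta)^2)}.
\]
A fixed table followed by an $\eps_2$-DP query is $(k,2\eps_2)$-crowd-blending. So for $\eps_1=0$, the qualitative fact that the sample can be reused follows from their work. In this case we remove the factor $(2-\beta)/(1-\beta)$, find the exact order of $\delta$, and prove matching lower bounds. For $\eps_1>0$ their theorem does not apply, because their blending relation is a property of the mechanism and cannot depend on its output. The idea of exchanging the target for another member of its crowd is theirs.

That a known or fixed sample size doubles sensitivity is also central to the work of Ganesh~\cite{Gan25} and of Feldman, McMillan and Talwar~\cite{FMT26} on batch sizes in private learning. There the count is that of the whole batch, so no group is selected from the data.

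McGregor et al.~\cite{MMPRTV} observed that independent bits remain unpredictable after conditioning on the output of a pure private algorithm. Steinke, Nasr and Jagielski~\cite{SNJ} use a binomial domination of this kind for auditing. Lemma~\ref{lem:tilt} is a version of these ideas. Conditioning on whether the target is sampled is standard in proofs of amplification~\cite{LQS,BBG}, and our lower bound uses the exponential mechanism~\cite{MT07}.

\section{Conclusions}\label{sec:concl}

Both of our questions have positive answers. One sample can be used to choose a generalization, to publish exact counts of all groups of size at least $k$, and to answer further private queries. Budget spent while choosing the groups counts three times, and budget spent afterwards counts twice. These coefficients cannot be improved, and neither can the order of $\delta$ in $k$ above the threshold. We have not determined the leading constant of $\delta^*_k$, or its exact order at $\eps=\eps^*$.

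\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with two lemmas. Fix $m$ and a rate $b$ with odds $\nu=b/(1-b)$. The index $j$ ranges over $k-1\le j\le\max(m+1,k-1)$. On this range $u_j>0$, and outside it $u_j=v_j=0$. Let $\lambda_j(\nu)=v_j/u_j$. Then
\[
\lambda_{k-1}(\nu)=\frac{F(k-1;m,b)}{F(k-2;m,b)},\qquad
\lambda_j(\nu)=\nu\,\frac{m+1-j}{j}\quad(j\ge k).
\]

\begin{lemma}\label{lem:bin}
Let $X\sim\mathrm{Bin}(m,b)$.
\begin{enumerate}
\item[(a)] There is a coupling of $X_1\sim(X\mid X\le k-2)$ and $X_0\sim(X\mid X\le k-1)$ with $X_1\le X_0\le X_1+1$.
\item[(b)] $\lambda_j(\nu)$ is nonincreasing in $j$.
\item[(c)] $\lambda_j(\nu)/\nu$ is nonincreasing in $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(i)=f(i;m,b)$ and $F(i)=F(i;m,b)$.

(a) Clearly $X_0$ stochastically dominates $X_1$. On $0\le i\le\min(k-1,m+1)$, the ratio $\Pr[X_1+1=i]/\Pr[X_0=i]$ is proportional to $f(i-1)/f(i)=i/(\nu(m+1-i))\in[0,\infty]$, which increases with $i$. So $X_1+1$ stochastically dominates $X_0$. Generate $X_0$ and $X_1$ by applying their quantile functions to the same uniform variable.

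(b) This is clear for $j\ge k$. If $m+1\ge k$, then $f(i)\ge\lambda_kf(i-1)$ for $1\le i\le k-1$. Summing gives $F(k-1)\ge\lambda_kF(k-2)$.

(c) For $j\ge k$ the quotient is constant. For $j=k-1$ we have $\lambda_{k-1}=\sum_{i\le k-1}\binom mi\nu^i\big/\sum_{i\le k-2}\binom mi\nu^i$. Hence $d\ln\lambda_{k-1}/d\ln\nu=\E X_0-\E X_1$, which is at most $1$ by (a).
\end{proof}

From now on, equal tuples in a dataset are treated as distinct elements for the purpose of sampling. Let $R$ be a sample of a dataset $D'$ at rate $\beta$.

\begin{lemma}\label{lem:tilt}
Let $C\subseteq D'$ have $m$ elements. Let $L\ge0$ be a function on subsets of $D'$ that changes by a factor of at most $e^{\eps_1}$ when an element of $C$ is added or removed. Then
\[
\E\bigl[L(R)\,c(|R\cap C|)\bigr]\le\E[L(R)]\sum_if(i;m,b)\,c(i)
\]
holds with $b=\beta_+$ for every nondecreasing $c$, and with $b=\beta_-$ for every nonincreasing $c$.
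\end{lemma}

\begin{proof}
Let $p_i=\E[L(R);\,|R\cap C|=i]$. Adding an element to a set multiplies its sampling probability by $\theta$. Counting pairs of a set and an added element of $C$ therefore gives
\[
(i+1)p_{i+1}=\theta\,\E\Bigl[\sum_{t'\in C\setminus R}L(R+t');\ |R\cap C|=i\Bigr]
\in\bigl[\theta_-(m-i)p_i,\ \theta_+(m-i)p_i\bigr].
\]
So $p_i/f(i;m,\beta_+)$ is nonincreasing in $i$, and $p_i/f(i;m,\beta_-)$ is nondecreasing. In each case $p_i/f(i;m,b)$ and $c(i)$ are monotone in opposite directions. Their covariance under $\mathrm{Bin}(m,b)$ is thus nonpositive, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\A$ be the session, let $D=D'+t$, and let $O$ be an event. Put
\[
P=\Pr[\A(R+t)\in O],\quad Q=\Pr[\A(R)\in O],\quad s=e^{2\eps_1+2\eps_2},\quad \delta'=(1+e^{\eps_2})\delta_2 .
\]
Then $\Pr[\A^\beta(D)\in O]=\beta P+(1-\beta)Q$ and $\Pr[\A^\beta(D')\in O]=Q$. It follows that
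\begin{align}
\Pr[\A^\beta(D)\in O]-e^\eps\Pr[\A^\beta(D')\in O]&=\beta(P-\alpha Q),\label{eq:fwd}\\
\Pr[\A^\beta(D')\in O]-e^\eps\Pr[\A^\beta(D)\in O]&=\eta Q-\beta e^\eps P.\label{eq:bwd}
\end{align}
If $\eta\le0$, then \eqref{eq:bwd} is nonpositive. Otherwise it equals $\eta(Q-\alpha'P)$, with $\eta\le\beta$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
P-\alpha Q\le h_+(\beta_+,\rho)+\delta',\qquad
Q-\alpha'P\le h_-(\beta_-,\rho')+\delta'\quad(\text{if }\eta>0).
\end{equation}

\medskip\noindent\textbf{Step 1: stopping when the cell of $t$ is named.}
Let $w$ denote a complete transcript of the first phase. Let $y$ be the part of $w$ before the table step that names a cell containing $t$, and let $y=w$ if there is no such step. The possible values of $y$ partition the runs.

Fix $y$. It determines the cell of $t$. Let $C$ be the set of elements of $D'$ in that cell, with $C=\emptyset$ if there is no such cell, and let $m=|C|$. For $T\subseteq D$ define
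\[
L(T)=\Pr[y\mid T],\qquad J(T)=\max\bigl(|T\cap(C+t)|,\ k-1\bigr).
\]
The probability of a transcript given $T$ is a product of the likelihoods of its query answers and of indicators that its table answers agree with $T$. One insertion or deletion changes the product of likelihoods by a factor of at most $e^{\eps_1}$. Elements of $C+t$ lie in no cell other than that of $t$. This gives two facts.
\begin{enumerate}
\item[(i)] $L$ changes by a factor of at most $e^{\eps_1}$ when an element of $C$ is added or removed.
\item[(ii)] Call $T$ and $T'$ \emph{twins} if $J(T)=J(T')$ and they differ by at most two insertions or deletions of elements of $C+t$. For twins, $\Pr[w\mid T]\le e^{2\eps_1}\Pr[w\mid T']$ for every $w$ extending $y$.
\end{enumerate}
Let $\phi_w(T)$ be the probability that the second-phase algorithm selected by $w$, run on $T$, completes $w$ to an output in $O$. Applying its privacy guarantee twice gives $(\phi_w(T)-\delta')_+\le e^{2\eps_2}\phi_w(T')$ for twins. With sums over all $w$ extending $y$, define
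\[
\Phi(T)=\sum_w\Pr[w\mid T]\,\phi_w(T),\qquad
\Psi(T)=\sum_w\Pr[w\mid T]\,(\phi_w(T)-\delta')_+ .
\]
Then
\begin{equation}\label{eq:twin}
0\le\Psi\le L,\qquad \Phi\le\Psi+\delta'L,\qquad \Psi(T)\le s\,\Phi(T')\ \text{ for twins }T,T'.
\end{equation}

\medskip\noindent\textbf{Step 2: coupling samples with the same count.}
With $u_j,v_j$ taken at rate $\beta$, we have $\Pr[J(R+t)=j]=u_j$ and $\Pr[J(R)=j]=v_j$. Suppose that $v_j>0$. We couple $R_1\sim(R\mid J(R+t)=j)$ and $R_0\sim(R\mid J(R)=j)$ so that $R_1+t$ and $R_0$ are always twins.

Make the two sets agree outside $C$. If $j\ge k$, their sizes inside $C$ are $j-1$ and $j$. If $j=k-1$, couple these sizes by Lemma~\ref{lem:bin}(a). In both cases take $R_1\cap C$ and $R_0\cap C$ to be initial segments of one uniformly random ordering of $C$. The marginals are correct, and $R_0$ is either $R_1$ or $R_1$ plus one element of $C$.

Averaging \eqref{eq:twin} over this coupling, in both directions, gives
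\begin{align}
\lambda_j(\theta)\,\E[\Psi(R+t);J(R+t)=j]&\le s\,\E[\Phi(R);J(R)=j],\label{eq:c1}\\
\E[\Psi(R);J(R)=j]&\le s\,\lambda_j(\theta)\,\E[\Phi(R+t);J(R+t)=j].\label{eq:c2}
\end{align}
Both inequalities are trivial when $v_j=0$.

\medskip\noindent\textbf{Step 3: the first inequality in \eqref{eq:goal}.}
Lemma~\ref{lem:bin}(c) gives $\lambda_j(\theta)\ge e^{-\eps_1}\lambda_j(\theta_+)$, so $\alpha\lambda_j(\theta)/s\ge\rho\lambda_j(\theta_+)$. Let $c_j=(1-\rho\lambda_j(\theta_+))_+$. By \eqref{eq:c1} and $0\le\Psi\le L$,
\[
\E[\Psi(R+t);J(R+t)=j]-\alpha\,\E[\Phi(R);J(R)=j]\le c_j\,\E[L(R+t);J(R+t)=j].
\]
By Lemma~\ref{lem:bin}(b), $c_{J(R+t)}$ is a nondecreasing function of $|R\cap C|$. Sum over $j$ and apply Lemma~\ref{lem:tilt} to the function $R\mapsto L(R+t)$, as (i) permits. Writing $u_j^+,v_j^+$ for the values at rate $\beta_+$, we obtain
\[
\E\Psi(R+t)-\alpha\,\E\Phi(R)\le\E[L(R+t)]\sum_ju_j^+c_j
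=\E[L(R+t)]\sum_j(u_j^+-\rho v_j^+)_+ .
\]
Together with \eqref{eq:twin}, this gives
\[
\E\Phi(R+t)-\alpha\,\E\Phi(R)\le\E[L(R+t)]\,\bigl(h_+(\beta_+,\rho)+\delta'\bigr).
\]
Now sum over $y$. The three expectations sum to $P$, $Q$ and $1$ respectively.

\medskip\noindent\textbf{Step 4: the second inequality in \eqref{eq:goal}.}
Lemma~\ref{lem:bin}(c) gives $\lambda_j(\theta)\le e^{\eps_1}\lambda_j(\theta_-)$. Let $c'_j=(1-\rho'/\lambda_j(\theta_-))_+$, with $c'_j=0$ when $v_j=0$. By \eqref{eq:c2} and $0\le\Psi\le L$,
\[
\E[\Psi(R);J(R)=j]-\alpha'\,\E[\Phi(R+t);J(R+t)=j]\le c'_j\,\E[L(R);J(R)=j].
\]
Here $c'_{J(R)}$ is a nonincreasing function of $|R\cap C|$. Summing over $j$ and applying Lemma~\ref{lem:tilt} at rate $\beta_-$ gives
\[
\E\Psi(R)-\alpha'\,\E\Phi(R+t)\le\E[L(R)]\sum_j(v_j^--\rho'u_j^-)_+\le \E[L(R)]\,h_-(\beta_-,\rho').
\]
Use $\Phi\le\Psi+\delta'L$ and sum over $y$ as before.
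\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp} and Estimates of $\Delta$}\label{app:est}

Let $b$ and $x$ be rates with odds $\nu$ and $\mu$, and put $\Lambda=(1+\mu)/(1+\nu)$. Since $f(j;n,b)=\binom nj\nu^j(1+\nu)^{-n}$ and $1/x=1+1/\mu$,
\begin{equation}\label{eq:tilt}
f(j;n,b)=f(j;n,x)\,e^{-jI(\mu,\nu)}\,\Lambda^{\,n-j/x}.
\end{equation}
We use two standard consequences of Stirling's formula for fixed $x\in(0,1)$. First, $\max_jf(j;n,x)=O(n^{-1/2})$. Second, $f(j;n,x)=\Omega(n^{-1/2})$ when $j=xn+O(1)$.

Direct integration shows that
\[
I(\mu,\nu)=\int_\nu^\mu\frac{1-\tau/\mu}{\tau(1+\tau)}\,d\tau .
\]
For $a>1$, the substitutions $\tau=\mu e^{-z}$ and $\tau=\mu e^{z}$ give
\[
I(a\nu,\nu)=\int_0^{\ln a}\frac{1-e^{-z}}{1+a\nu e^{-z}}\,dz,\qquad
I(\nu/a,\nu)=\int_0^{\ln a}\frac{e^{z}-1}{1+\nu e^{z}/a}\,dz .
\]
As $1-e^{-z}<z<e^z-1$ for $z>0$, we conclude that
\begin{equation}\label{eq:rates}
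0<I(a\nu,\nu)<\frac{(\ln a)^2}{2(1+\nu)}<I(\nu/a,\nu).
\end{equation}

\begin{lemma}\label{lem:est}
Fix a rate $b$ with odds $\nu$, and fix $a>1$.
\begin{enumerate}
\item[(a)] With $I=I(a\nu,\nu)$, we have $b\,h_+(b,a)\le e^{-kI}$ and $h_+(b,a)=O(k^{-3/2}e^{-kI})$.
\item[(b)] With $I=I(\nu/a,\nu)$, we have $h_-(b,a)\le\frac{1+\nu}{1+\nu/a}\,e^{-(k-1)I}$.
\item[(c)] $h_+(b,1)=h_-(b,1)=O(k^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $\mu=a\nu$, so that $\Lambda>1$, and let $n=m+1$. The index $j=k-1$ contributes nothing, because $u_{k-1}\le v_{k-1}$. For $k\le j\le n$ put $z=j-xn$. Using $bu_j=(j/n)f(j;n,b)$ and \eqref{eq:tilt}, we get
\[
u_j-av_j=u_j\,\frac{(1+\mu)z}{j},\qquad
b\,u_j=x\,f(j-1;m,x)\,e^{-jI}\Lambda^{-z/x}.
\]
Only terms with $z>0$ are positive. Bounding each of them by $u_j$ gives the first claim. For the second, note that $z\Lambda^{-z/x}$ is bounded on $z>0$, and that $f(j-1;m,x)=O(k^{-1/2})$ because $m\ge k-1$. So the sum is $O(k^{-1/2})\sum_{j\ge k}e^{-jI}/j$, uniformly in $m$.

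(b) By Lemma~\ref{lem:bin}(b), the positive terms of $\sum_j(v_j-au_j)_+$ form an initial segment. So the sum is zero or equals
\begin{equation}\label{eq:seg}
G_i(m):=F(i;m,b)-aF(i-1;m,b)\le f(i;m,b)
\end{equation}
for some $i\ge k-1$. Take $\mu=\nu/a$, so that $\Lambda<1$. We have
\[
G_i(m+1)-G_i(m)=b\bigl(af(i-1;m,b)-f(i;m,b)\bigr),
\]
which is nonnegative when $m+1\le i/x$. In bounding $\sup_mG_i(m)$ we may therefore assume that $m-i/x>-1$. Then \eqref{eq:tilt} gives $f(i;m,b)\le e^{-iI}/\Lambda$.

(c) For $a=1$, both sums equal the total variation distance between $u$ and $v$. The bound \eqref{eq:seg} still holds, and $f(i;m,b)$ is zero unless $m\ge i\ge k-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
We have $\rho>1$, so $I_+>0$ by \eqref{eq:rates}. Since $\beta\le\beta_+$, Lemma~\ref{lem:est}(a) gives $\beta h_+(\beta_+,\rho)\le e^{-kI_+}$.

Suppose that $\eta>0$. Expanding the definitions gives
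\begin{equation}\label{eq:alpha}
\alpha'-\alpha=\frac{(1-\beta)(e^\eps-1)^2}{\beta\eta}\ge0,
\end{equation}
so $\rho'\ge\rho$. Let $I_-=I(\theta_-/\rho',\theta_-)$. Since $\theta_-\le\theta_+$, \eqref{eq:rates} gives $I_->I_+$. Also
\[
\frac{1+\theta_-}{1+\theta_-/\rho'}\le\frac{1+\theta}{1+\theta/\alpha'}=e^\eps .
\]
By Lemma~\ref{lem:est}(b), $h_-(\beta_-,\rho')\le e^{\eps-(k-1)I_-}\le e^{\eps-(k-1)I_+}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt} and Corollary~\ref{cor:false}}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\textbf{Upper bounds.} By Theorem~\ref{thm:main}, $\delta_k^*\le\Delta$. If $\eps>\eps^*$, the first entry of $\Delta$ is $O(k^{-3/2}e^{-kI_+})$ by Lemma~\ref{lem:est}(a). The second, when present, is $O(e^{-kI_-})$ with $I_->I_+$, as just shown. If $\eps=\eps^*$, then $\rho=1$, and $\rho'\ge1$ by \eqref{eq:alpha}. Since $h_-(b,a)$ is nonincreasing in $a$, Lemma~\ref{lem:est}(c) proves part 2.

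\medskip\noindent\textbf{The construction.} Let $r\ge0$ be an integer to be chosen, and let $m=k-1+r$. The dataset $D'$ has $m$ copies of each of $1,\dots,N$, and $D$ has in addition the tuple $t=0$. For an input $T$, let $X_\ell$ be the number of copies of $\ell$. Let $\chi$ be $1$ if $T$ contains $0$, and $0$ otherwise. Put $\omega(i)=e^{-\eps_1|i-k+1|}$. The session does the following.
\begin{enumerate}
\item It picks $\ell\in\{1,\dots,N\}$ with probability proportional to $\omega(X_\ell)$. Independently, it tosses a coin with heads probability $\frac12e^{-\eps_1(1-\chi)}$.
\item It performs a table step with the single cell $\{0,\ell\}$.
\item If a count $j$ was published, it tosses a second coin with heads probability $\frac12e^{-\eps_2(1-\chi+|X_\ell-j+1|)}$.
\end{enumerate}

We check that this session is $(\eps_1,\eps_2,0)$-safe. Suppose that a heads probability stays at most $\frac12$ and changes by a factor of at most $e^c$. Then the tails probability changes by a factor of at most $2-e^{-c}\le e^c$. So the third step is $\eps_2$-DP for each fixed $(\ell,j)$.

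In the first step, a copy of $0$ affects only the coin, by a factor of at most $e^{\eps_1}$. Any other tuple affects only the choice of $\ell$. It multiplies one weight by some $\xi\in[e^{-\eps_1},e^{\eps_1}]$, and the total weight by a factor between $1$ and $\xi$. Every selection probability thus changes by a factor in $[e^{-\eps_1},e^{\eps_1}]$. Hence the first step is $\eps_1$-DP.

On a sample, $X_1,\dots,X_N$ are independent $\mathrm{Bin}(m,\beta)$ variables, independent of $\chi$. Let $N\to\infty$ with $k$ and $m$ fixed. By the law of large numbers and bounded convergence, the probability that the selected $\ell$ has $X_\ell=i$ tends to
\[
q_i=\frac{\binom mi\theta^i\omega(i)}{\sum_{i'}\binom m{i'}\theta^{i'}\omega(i')}.
\]
Let $O$ be the event that the published count is exactly $k$ and both coins show heads. It requires $X_\ell=k-1$ when $\chi=1$, and $X_\ell=k$ when $\chi=0$. With $P$ and $Q$ as in Appendix~\ref{app:main},
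\[
P\to\tfrac14q_{k-1},\qquad Q\to\tfrac14e^{-\eps_1-2\eps_2}q_k,\qquad q_k=q_{k-1}\,e^{-\eps_1}\theta\,\frac rk .
\]
Since $\sigma=\alpha\theta e^{-2\eps_1-2\eps_2}$, equation \eqref{eq:fwd} yields
\begin{equation}\label{eq:lower}
\delta^*_k\ge\frac\beta4\,q_{k-1}\Bigl(1-\frac{\sigma r}{k}\Bigr).
\end{equation}

\medskip\noindent\textbf{Part 3.} For $k\ge\sigma$ take $r=\lfloor k/\sigma\rfloor-1$, so that $1-\sigma r/k\ge\sigma/k$. Since $\omega(i)\le e^{\eps_1(i-k+1)}$, with equality at $i=k-1$, we have $q_{k-1}\ge f(k-1;m,\beta_+)$. Moreover $m=k/x+O(1)$ for $x=\sigma/(1+\sigma)$. So \eqref{eq:tilt} gives $f(k-1;m,\beta_+)=\Omega(k^{-1/2}e^{-kI_+})$. By \eqref{eq:lower}, $\Delta\ge\delta^*_k=\Omega(k^{-3/2}e^{-kI_+})$.

\medskip\noindent\textbf{Part 1.} Now $\sigma<\theta_+$. Suppose first that $\eps_1>0$. Choose $\tau$ with $\max(\sigma,\theta_-)<\tau<\theta_+$, and take $r=\lfloor k/\tau\rfloor$. Then
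\begin{align*}
\frac{q_{i+1}}{q_i}&=\theta_-\frac{m-i}{i+1}\le\frac{\theta_-r}{k}\le\frac{\theta_-}{\tau}&&(k-1\le i<m),\\
\frac{q_{i-1}}{q_i}&=\frac{i}{\theta_+(m-i+1)}\le\frac{k}{\theta_+(r+1)}\le\frac{\tau}{\theta_+}&&(1\le i\le k-1).
\end{align*}
Summing two geometric series bounds $1/q_{k-1}$. Substituting in \eqref{eq:lower} gives, for every $k$,
\begin{equation}\label{eq:const}
\delta^*_k\ge\frac\beta4\Bigl(1-\frac\sigma\tau\Bigr)\Bigl(\frac1{1-\theta_-/\tau}+\frac1{1-\tau/\theta_+}-1\Bigr)^{-1}>0 .
\end{equation}

Suppose instead that $\eps_1=0$, so that $\alpha<e^{2\eps_2}$. Take $N=1$, and use the event that some count is published and the second coin shows heads. As $m\to\infty$ with $k$ fixed, $P\to\frac12$ and $Q\to\frac12e^{-2\eps_2}$. By \eqref{eq:fwd}, $\delta^*_k\ge\frac\beta2(1-\alpha e^{-2\eps_2})>0$ for every $k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
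Use the construction above with $\eps_1=2$ and $\eps_2=0$. Let $\A_m$ run the first step and output the following mapping. It sends $0$ and $\ell$ to the label ``heads'' or ``tails'', according to the first coin, and all other values to a third label. This defines a $2$-safe $k$-anonymization algorithm.

Consider the event that its table contains the label ``heads'' exactly $k$ times. This is the event $O$ without the second coin, which is now fair and independent. Dropping that coin doubles both $P$ and $Q$. So for large $N$, the algorithm requires a $\delta$ at least as large as the right side of \eqref{eq:const}.

For $\beta=0.1$ and $\eps=3$ we have $\sigma<0.391$, $\theta_-<0.016$ and $\theta_+>0.82$. With $\tau=\frac12$, the right side of \eqref{eq:const} exceeds $0.025\times0.218/2.6>0.002$.
\end{proof}

\end{document}
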